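# An Interior Point Method That Solves Degenerate Linear Programs Exactly, with an Active Set of Size $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear programs with $n$ variables and $m\gg n$ inequality constraints, Tits proposed computing interior-point directions from an "active set" of as few as $n$ constraints. He proved global and local quadratic convergence under strong nondegeneracy assumptions, without an iteration bound.

We give a method whose active set always has exactly $n$ members and whose iterations cost $O(mn)$ exact arithmetic operations. We assume only a strictly feasible starting point and a nonempty, bounded solution set. After an initial centering phase, each digit of accuracy takes $O(n^5\log n)$ iterations, amortized, whatever the value of $m$. The method also stops at an exact primal-dual solution. With a suitable parameter, its iteration count is within a factor $O(n^6\log n\log m)$ of that of any method that takes straight steps from the same point in a fixed wide neighborhood of the central path.

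## 1 Introduction and Algorithm Statement

We study the linear program

$$(P)\qquad \text{minimize } \langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ is $m\times n$, $n\ge2$ and $c\ne0$. For dense $A$, a simplex pivot costs $O(mn)$ operations, whereas a standard interior-point iteration costs $O(mn^2)$.

Tits [1] narrowed this gap by computing an affine scaling direction from the $n$ most nearly active constraints. His global convergence theorem requires every $n$ rows of $A$ to be independent, and also the active rows at every feasible point. His quadratic rate further requires a unique, strictly complementary solution. Later work [2, 3, 4] weakens these hypotheses, but retains linear independence conditions, needs a unique solution for the quadratic rate, and gives no iteration bound. The method of [5] is polynomial, but its active set has no prescribed size.

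Two other lines of work are relevant. Vaidya's cutting plane method [6] keeps a constant multiple of $n$ constraints and has an iteration bound free of $m$. Exact solutions in that oracle setting, with bounds depending on $(A,b)$, are obtained in [7].

Among methods that use all constraints, finite termination goes back to Ye [8], and bounds independent of $b$ and $c$ to Vavasis and Ye [9]. The closest result to ours is that of Allamigeon, Dadush, Loho, Natura and Végh [10]. Their method needs $O(m^{1.5}\log m)$ iterations per segment of any polygonal curve in a fixed wide neighborhood of the central path.

We show that all the nondegeneracy assumptions of [1] can be dropped without enlarging the active set. Global convergence is strengthened to a polynomial bound free of $m$ (Theorem 2.4). Quadratic convergence is strengthened to exact termination, with a bound of the type in [10] whose overhead is only logarithmic in $m$ (Theorem 2.6 and Corollary 2.8).

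These results concern a new algorithm, not the iteration of [1]. Their interest is theoretical: the constants are large, and the number of iterations per digit exceeds that of [6] and [11], which use more constraints.

Let $\mathbf m=\{1,\dots,m\}$, let $a_j$ be the $j$th row of $A$, and let $s_j(x)=b_j-a_jx$. We write $s_j$ for the slack at the current point $x$. Denote the feasible, strictly feasible and solution sets by $S$, $S^\circ$ and $S^*$. Only the following two assumptions are used, and they are in force throughout.

**Assumption A1.** A point $x^0\in S^\circ$ is given.

**Assumption A2.** $S^*$ is bounded and not empty.

Thus $A$ has rank $n$ and the level sets of $(P)$ are bounded. Let $\gamma(x)$ be $\langle c,x\rangle$ minus the optimal value, and let $\gamma_0=\gamma(x^0)$. Call $\lambda\in\mathbb R^m$ *dual feasible* if $\lambda\ge0$ and $c+A^T\lambda=0$. For such $\lambda$,

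$$\langle\lambda,s(y)\rangle-\gamma(y)\ \text{ is nonnegative, independent of } y,\text{ and zero if }\lambda\text{ is optimal.}\tag{1}$$

We call $g=\langle\lambda,s(x)\rangle$ the *gap* of $(x,\lambda)$. For the analysis, fix $x^*\in S^*$ and an optimal $\lambda^*$ with at most $n$ nonzero entries.

The active set $\Omega\subseteq\mathbf m$ always consists of $n$ indexes whose rows form a nonsingular matrix $A_\Omega$. At $x\in S^\circ$, define the *tableau* rows $\alpha_j=(\alpha_{ji})_{i\in\Omega}$ and the scaled multipliers $\mu\in\mathbb R^\Omega$ by

$$\frac{a_j}{s_j}=\sum_{i\in\Omega}\alpha_{ji}\frac{a_i}{s_i},\qquad -c^T=\sum_{i\in\Omega}\mu_i\frac{a_i}{s_i}.$$

For $z\in\mathbb R^\Omega$, let $d(z)$ solve $A_\Omega d=(s_iz_i)_{i\in\Omega}$. Then

$$s_j(x+d(z))=s_j(1-\alpha_jz),\qquad \langle c,d(z)\rangle=-\langle\mu,z\rangle.\tag{2}$$

When $|\Omega|=n$, the direction in [1] is $d(z)$ with $z_i=\mu_i/(\lambda_is_i)$. We solve systems with the same matrix, but choose $z$ and $\Omega$ differently. Below, $e$ is the vector of ones and an empty maximum is zero.

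**Algorithm BIP** (basis interior point).

*Parameters.* $K\ge3n$. Set

$$M=150n^2,\quad T=\lceil32M^2\ln(n+1)\rceil,\quad Q=440M^2,\quad \Gamma=(KQ)^5,\quad \ell=1+\lceil\log_2\Gamma\rceil.$$

*Data.* $x=x^0$, $h=\infty$, $k=0$.

*Step 0. Initial active set.* Starting from $\Omega=\emptyset$, do the following $n$ times. Choose $d\neq0$ with $a_id=0$ for all $i\in\Omega$, and add to $\Omega$ an index maximizing $|a_jd|/s_j$.

*Step 1. Exchanges.* Compute the columns of the tableau one at a time. Whenever some $|\alpha_{ji}|>2$, replace $i$ by $j$ in $\Omega$ and begin this step again.

*Step 2. Search.* Let $\nu=\|\mu\|_\infty$ and $\bar h=\min\{h,M\nu\}$. Let $f$ be a signed coordinate vector with $\langle\mu,f\rangle=\nu$. For $\pi=(\pi_0,\pi_\Omega)\in\mathbb R\times\mathbb R^\Omega$, set $z(\pi)=\pi_0e-M\pi_\Omega$, and define vectors $q_0,\dots,q_m$ by

$$\langle q_0,\pi\rangle=\frac{\langle\mu,z(\pi)\rangle-\pi_0\bar h}{\nu},\qquad \langle q_j,\pi\rangle=\pi_0-\alpha_jz(\pi)\quad(j\in\mathbf m).$$

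Starting from the uniform probability vector $\pi$, make up to $T$ trials as follows.

(i) If $\langle q_j,\pi\rangle\ge-1$ for $j=0,\dots,m$, *move* to $x+d(z(\pi)+2f)/(24n)$ and go to Step 1.

(ii) Otherwise select one $j$ with $\langle q_j,\pi\rangle<-1$. Multiply each $\pi_i$ by $1+q_{ji}/(8M^2)$, and rescale $\pi$ to sum to one.

*Step 3. Certificate.* All $T$ trials have failed. Let $\rho_j$ be the fraction of them that selected $j$, and let $r=-\sum_{j=0}^m\rho_jq_j$. With $r_j=0$ for $j\in\mathbf m\setminus\Omega$, set

$$\lambda_j=\frac{\nu(\rho_j+r_j/M)}{\rho_0s_j}\quad(j\in\mathbf m),\qquad g=\langle\lambda,s\rangle,\qquad h=g/2.$$

Increase $k$ by one. If $k=1$, record $x'=x$ and $g'=g$. If $k<\ell$, go to Step 1.

*Step 4. Long step.* Let $I=\{j:(s_j/s_j(x'))^2\le g/g'\}$ and $J=\mathbf m\setminus I$. Define $\hat x$ and $\hat\lambda$ by

$$s_i(\hat x)=0\quad(i\in\Omega\cap I),\qquad s_i(\hat x)=s_i\quad(i\in\Omega\cap J),$$

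$$\hat\lambda_j=\lambda_j\quad(j\in I\setminus\Omega),\qquad\hat\lambda_j=0\quad(j\in J\setminus\Omega),\qquad c+A^T\hat\lambda=0,$$

and let

$$t=\max\Big\{\max_{j\in I}\frac{2|s_j(\hat x)|}{s_j},\ \max_{i\in\Omega\cap J}\frac{2|\hat\lambda_i|}{\lambda_i},\ \max_{j\in I,\ i\in\Omega\cap J}|\alpha_{ji}|\Big\}.$$

The step is *accepted* if

$$t\le\frac1{5M},\qquad |s_j(\hat x)-s_j|\le\frac{s_j}2\quad(j\in J),\qquad|\hat\lambda_j-\lambda_j|\le\frac{\lambda_j}2\quad(j\in I).\tag{3}$$

If it is accepted, replace $(x,\lambda)$ by $(1-t)(\hat x,\hat\lambda)+t(x,\lambda)$, set $h$ to half the new gap, and stop if $t=0$. Unless stopped, set $k=0$ and go to Step 1. ∎

The conditions for $j\in\mathbf m$ in Step 2(i) say that $x+d(z(\pi))/(1+\pi_0)\in S$. A trial thus needs one solve with $A_\Omega$, one ratio test, and at most one vector $q_j$.

We count as one *iteration* each selection in Step 0, each column in Step 1, and each trial in Step 2, whether or not $x$ moves. Steps 3 and 4 count as $O(n)$ iterations. If $A_\Omega^{-1}$ is maintained by rank-one updates, an iteration costs $O(mn)$ operations. Arithmetic is exact, and all implied constants are absolute.

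Several ingredients are borrowed. Steps 0 and 1 compute a barycentric spanner as in [12], and similar bases precondition the interior-point method of [13]. Step 2(ii) is the multiplicative weights rule [14]. The use of constraints that block rejected directions goes back to [15], and the alternation of a first-order search with rescaling appears in [16]. Step 4 combines a slack ratio indicator of Tapia type with a basis analogue of the steps in [8, 9, 10].

The next four lemmas show that the algorithm is well defined. The last three are proved in the appendix.

**Lemma 1.1** *At a move, $z=z(\pi)+2f$ satisfies*

$$\alpha_jz\le6\quad(j\in\mathbf m),\qquad\langle\mu,z\rangle\ge\pi_0\bar h+\nu.\tag{4}$$

*The new point lies in $S^\circ$, has a smaller objective value, and has tableau entries at most $22n$ in absolute value.*

*Proof.* The test in Step 2(i) and the bound $|\alpha_{ji}|\le2$ give (4). By (2), the objective decreases and each slack is multiplied by at least $3/4$. Each slack in $\Omega$ is multiplied by at most $1+(M+2)/(24n)\le8n$. The new entries are therefore at most $2\cdot8n\cdot\frac43\le22n$ in absolute value. ∎

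**Lemma 1.2** *In Step 3, $\rho_0>0$, $\lambda$ is dual feasible, and*

$$\gamma(x)\le g<\min\{h,2M\gamma(x)\},\qquad\lambda_is_i\ge\frac g{4M^2}\quad(i\in\Omega),$$

*where $h$ is the value before the update.*

Call $(x,\lambda,\Omega)$ *centered* if $x\in S^\circ$, $\lambda$ is dual feasible, all $|\alpha_{ji}|\le6$, and $\lambda_is_i\ge\langle\lambda,s\rangle/(36M^2)$ for $i\in\Omega$. Every certificate is centered.

**Lemma 1.3** *An accepted long step decreases the objective and gives a gap $g^+\le9tg/4<g$. If $t>0$, the new triple is centered. If $t=0$, the new pair is primal-dual optimal.*

A *pass* is the work done from one arrival at Step 1 from another step to the next such arrival.

**Lemma 1.4** *A pass takes $O(n^4\log n)$ iterations.*

## 2 Convergence Analysis

We use the *max central path* of [10],

$$w_j(g)=\max\{s_j(y):y\in S,\ \gamma(y)\le g\},\qquad g\ge0.$$

As the value of a parametric linear program, $w_j$ is continuous, concave and nondecreasing. For $g>0$ it is positive, and $w_j(g)/g$ is nonincreasing. The centrality of the starting point is measured by

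$$R=\max_j\,w_j(\gamma_0)/s_j(x^0)\ \ge1.$$

### 2.1 Global Convergence

We first show that, at a centered triple, all $m$ slacks are close to their largest possible values.

**Lemma 2.1** *If $(x,\lambda,\Omega)$ is centered with gap $g$, then $s_j\le w_j(g)\le Qs_j$ for all $j\in\mathbf m$.*

*Proof.* The first inequality holds because $\gamma(x)\le g$. Let $y\in S$ with $\gamma(y)\le g$, and let $v=(s_i(y)/s_i)_{i\in\Omega}$. By (1), $\langle\lambda,s(y)\rangle\le2g$, so $\|v\|_1\le72M^2$. By (2),

$$s_j(y)/s_j=1+\alpha_j(v-e)\le1+6(72M^2+n)\le Q.\qquad∎$$

In place of a barrier function we use the volume of

$$C(x)=\{\xi:|a_j\xi|\le s_j(x)\ \ \forall j\in\mathbf m\},$$

a translate of the classical Macbeath region of $S$ at $x$. The algorithm never computes this volume.

**Lemma 2.2** *A move multiplies $\operatorname{vol}C(x)$ by at least $1/2$. Either the factor is at least $2$, or $h$ is finite and the objective decreases by at least $h/(48n)$.*

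*Proof.* Let $z$ be as in Lemma 1.1, let $\Delta x=d(z)/(24n)$, and let $u_j=a_j\Delta x/s_j$. By (4), $u_j\le1/(4n)$, so $1-u_j\ge1-\frac1{2n}+|u_j|$. Hence

$$C(x+\Delta x)\supseteq\big(1-\tfrac1{2n}\big)C(x)+[-\Delta x,\Delta x].$$

Every chord of $(1-\frac1{2n})C(x)$ parallel to $\Delta x$ has length at most $2\|\Delta x\|/\|u\|_\infty$. Adding the segment lengthens each such chord by $2\|\Delta x\|$. Since $(1-\frac1{2n})^n\ge\frac12$ and $u_i=z_i/(24n)$ on $\Omega$,

$$\operatorname{vol}C(x+\Delta x)\ge\frac12\Big(1+\frac{\|z\|_\infty}{24n}\Big)\operatorname{vol}C(x).$$

This proves the first claim, and also the second when $\|z\|_\infty\ge72n$.

Otherwise $\|z\|_1<72n^2$. Then $M(1-\pi_0)\le\|z\|_1+n+2<75n^2$, so $\pi_0>1/2$. By (4),

$$\bar h/2<\langle\mu,z\rangle<72n^2\nu.$$

Thus $\bar h<M\nu$, which forces $\bar h=h$. The objective decreases by $\langle\mu,z\rangle/(24n)>h/(48n)$. ∎

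A *stage* consists of the passes leading up to and including the next certificate. A *round* consists of $\ell$ stages and ends with Step 4.

**Proposition 2.3** *Every stage is finite, and the first $p$ stages contain $O(n(p+\log(nR)))$ passes.*

*Proof.* In the first stage $h=\infty$, so every move at least doubles the volume. Since the objective decreases, $C(x)\subseteq R\,C(x^0)$ throughout. There are therefore at most $n\log_2R$ moves.

Every later stage starts from a centered triple with $\gamma(x)\le g=2h$. By Lemma 2.2, it contains at most $96n$ moves that fail to double the volume.

Consider $p'$ consecutive such stages within one round, starting at $x$. By Lemma 2.1, every point $y$ reached by a move satisfies $C(y)\subseteq Q\,C(x)$. The doubling moves thus outnumber the others by at most $n\log_2Q$, and there are at most $192np'+n\log_2Q$ moves in all.

The first $p$ stages meet at most $p/\ell+1$ rounds, and each stage has one pass without a move. The claim follows because $\log_2Q\le\ell$ and $\log Q=O(\log n)$. ∎

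**Theorem 2.4** *Suppose A1 and A2 hold, and let $K\ge3n$ and $0<\varepsilon<1$. Until Algorithm BIP stops, $x$ is strictly feasible. The objective decreases whenever $x$ changes. Within*

$$O\big(n^5\log n\cdot\log(nR/\varepsilon)\big)$$

*iterations, the algorithm produces $x\in S$ and a dual feasible $\lambda$ with gap at most $\varepsilon\gamma_0$.*

*Proof.* The first two claims are in Lemmas 1.1 and 1.3. By Lemmas 1.2 and 1.3, the $p$th certificate has gap at most $2M\gamma_02^{1-p}$, and an earlier stop gives gap zero. Now apply Proposition 2.3 and Lemma 1.4. ∎

### 2.2 Finite Termination

Adapting a definition from [10], call an interval $[g_-,g_+]$ with $0\le g_-<g_+$ *$K$-polarized* if $\mathbf m$ has a partition $(I_0,J_0)$ such that, for all $g$ in the interval,

$$w_j(g)\le K\frac g{g_+}w_j(g_+)\quad(j\in I_0),\qquad w_j(g)\ge\frac{w_j(g_+)}K\quad(j\in J_0).\tag{5}$$

On such an interval each $w_j$ is nearly proportional to $g$ or nearly constant. Let $N_K(\delta)$ be the least number of $K$-polarized intervals that cover $[0,\delta]$.

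The key lemma, proved in the appendix, says that Step 4 crosses such an interval, however long, with at most $n$ interruptions. Its critical values play the role of the singular values in [10].

**Lemma 2.5** *With each $K$-polarized interval $[g_-,g_+]$ one can associate $n$ critical values in $[0,\infty]$ with the following property. Suppose that, on entry to Step 4, $[g/\Gamma,g']$ lies in $[g_-,g_+]$ and contains no critical value. Let $\underline g$ be the largest among $g_-$ and the critical values below $g$. Then the long step is accepted, and $g^+\le\Gamma\underline g$.*

**Theorem 2.6** *Suppose A1 and A2 hold, and let $K\ge3n$. Then Algorithm BIP stops at a primal-dual optimal pair. For every $\delta\in(0,\gamma_0]$, the number of iterations is*

$$O\Big(n^5\log n\,\Big[\log\frac{nR\gamma_0}\delta+n\,N_K(\delta)\log K\Big]\Big).$$

*Proof.* By Proposition 2.7(i) below, $N=N_K(\delta)$ is finite. Fix a cover by $N$ intervals, and call their endpoints and critical values *special*. There are at most $(n+2)N$ special values.

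Let $G_p$ be the value of $g'$ in round $p$, and let $g$ be the gap on entry to Step 4 in that round. The choice of $\ell$ gives $g\le G_p/\Gamma$. If another round follows, then $G_{p+1}\le g$.

Suppose that $G_p\le\delta$ and that round $p$ is not the last. We claim that $[G_{p+1}/\Gamma,G_p]$ contains a special value. This is clear if its subinterval $[g/\Gamma,G_p]$ contains one. If not, an interval of the cover containing $G_p$ contains that whole subinterval. Lemma 2.5 then gives $G_{p+1}\le g^+\le\Gamma\underline g$, so $\underline g$ is the required value.

Since $G_{p+3}<G_{p+1}/\Gamma$, no number belongs to more than three of the intervals $[G_{p+1}/\Gamma,G_p]$. Hence at most $3(n+2)N+1$ rounds have $G_p\le\delta$.

These rounds are preceded by $O(\log(n\gamma_0/\delta)+\ell)$ stages. As $\ell=O(\log K)$, there are $O(\log(n\gamma_0/\delta)+nN\log K)$ stages in all. Proposition 2.3 and Lemmas 1.3 and 1.4 complete the proof. ∎

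If strictly feasible iterates are wanted indefinitely, one can follow the final segment of Step 4 with $t=2^{-2^p}$, $p=0,1,\dots$. The primal-dual error is proportional to $t$, so this gives Q-quadratic convergence under A1 and A2 alone.

It remains to bound $N_K$. A nonzero $\xi\in\mathbb R^n$ is a *circuit direction* if $A\xi$ has minimal support. Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of $A\xi$, over all circuit directions. Let $\kappa^*$ be its infimum over positive row scalings of $A$.

Parts (i) and (iv) of the next result adapt arguments from [10], part (ii) is a standard estimate, and part (iii) uses the circuit cover idea of [17]. Proofs for our definition are in the appendix.

**Proposition 2.7** *Let $K\ge3n$.*

*(i) $N_K(\gamma_0)\le(m+1)\binom mn$.*

*(ii) If $A,b,c$ have integer entries of absolute value at most $H$, then $N_K(\delta)=1$ for $0<\delta\le(nH)^{-3n}$.*

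*(iii) $N_K(\gamma_0)=O(mn\log(n\kappa^*))$.*

*(iv) Let $0<\zeta\le1$. Suppose a polygonal curve of primal-dual feasible pairs, with $N$ segments, joins some $(x^0,\lambda^0)$ to an optimal pair and satisfies $\lambda_js_j\ge\zeta\langle\lambda,s\rangle/m$ everywhere, for all $j$. Then $R\le2m/\zeta$, and $N_K(\gamma_0)\le N$ for $K\ge8m^2/\zeta^2$.*

Substitution in Theorem 2.6 gives the following.

**Corollary 2.8** *Under A1 and A2, the number of iterations that Algorithm BIP takes to solve $(P)$ exactly is*

*(a) $O\big(n^5\log n\,[\log(R(1+\gamma_0))+n\log(nH)]\big)$, for $K=3n$ and integer data bounded by $H$;*

*(b) $O\big(n^5\log n\,[\log R+mn^2\log n\log(n\kappa^*)]\big)$, for $K=3n$ and real data;*

*(c) $O\big(n^6\log n\cdot\log(m/\zeta)\cdot N\big)$, for $K=8m^2/\zeta^2$ and any curve as in Proposition 2.7(iv).*

**Remark.** The powers of $n$ drop if all constraints may influence $z$. Step 2 concerns a matrix game with rows $q_j$ and entries bounded by $2M$. Nemirovski's prox-method [18], which also evaluates exponentials, finds probability vectors $\pi,\rho$ with

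$$\max_i\sum_j\rho_jq_{ji}-\min_j\langle q_j,\pi\rangle\le\tfrac34$$

using $O(M\log m)$ products with that matrix and its transpose. Each product costs $O(mn)$ operations. Either $\pi$ passes the test in Step 2(i), or all entries of $-\sum_j\rho_jq_j$ are at least $1/4$, which is all that the proof of Lemma 1.2 needs. A pass then takes $O(n^2\log m)$ iterations, and the bound in (c) becomes $O(n^4\log m\cdot\log(m/\zeta)\cdot N)$.

## 3 Conclusion

Given a strictly feasible point and a nonempty, bounded solution set, an active set of size $n$ suffices for polynomial convergence and exact termination, however degenerate the problem. The cost of crossing a straight portion of the central path then depends only logarithmically on the number of constraints. We have not shown that the powers of $n$ are necessary, nor removed the dependence on the centrality of $x^0$, and we make no claim about practical performance.

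## 4 Appendix: Some Proofs

**Proof of Lemma 1.2.** We have

$$q_0=\big((\langle\mu,e\rangle-\bar h)/\nu,\ -M\mu/\nu\big),\qquad q_j=(1-\alpha_je,\ M\alpha_j)\quad(j\in\mathbf m),$$

so all entries are at most $2M$ in absolute value.

Let $\eta=1/(8M^2)$ and consider the weights without rescaling. Each failed trial multiplies their sum by $1+\eta\langle q_j,\pi\rangle\le\exp(-\eta)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, comparing the final $i$th weight with the final sum gives

$$-\ln(n+1)-\eta Tr_i-\eta T/2\le-\eta T.$$

As $\eta T\ge4\ln(n+1)$, it follows that $r_i\ge1/4$ for all $i\in\{0\}\cup\Omega$.

For $i\in\Omega$, the definition of $r$ reads

$$\frac{r_i}M=\frac{\rho_0\mu_i}\nu-\sum_{j\in\mathbf m}\rho_j\alpha_{ji}.\tag{6}$$

Summing (6) over $i$ and adding $r_0$ gives

$$\frac{\rho_0\bar h}\nu=r_0+\sum_{j\in\mathbf m}\Big(\rho_j+\frac{r_j}M\Big).$$

Hence $\rho_0>0$, $\lambda\ge0$ and $g<\bar h\le M\nu$. Multiplying (6) by $a_i/s_i$ and summing gives $c+A^T\lambda=0$, so $\gamma(x)\le g$ by (1). For $i\in\Omega$,

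$$\lambda_is_i\ge\nu/(4M)\ge g/(4M^2).$$

Finally, (2) shows that $x+d(f)/2\in S$ and hence that $\gamma(x)\ge\nu/2$. Thus $g<2M\gamma(x)$. ∎

**Proof of Lemma 1.3.** We use (3) and the definition of $t$. For $j\in I$, the step multiplies $s_j$ by a factor in $[t/2,3t/2]$ and $\lambda_j$ by a factor in $[1/2,3/2]$. For $j\in J$ the two ranges are interchanged.

The new pair is therefore feasible, and each product $\lambda_js_j$ is multiplied by a factor in $[t/4,9t/4]$. By Lemma 1.2,

$$\gamma(x^+)\le g^+\le9tg/4<g/(2M)<\gamma(x).$$

If $t=0$, the gap vanishes. If $t>0$, then $x^+\in S^\circ$, and for $i\in\Omega$,

$$\lambda_i^+s_i^+\ge\frac{tg}{16M^2}\ge\frac{g^+}{36M^2}.$$

The new tableau entries are $\alpha_{ji}(s_i^+/s_i)/(s_j^+/s_j)$. Their absolute value is at most $3|\alpha_{ji}|/t\le3$ if $j\in I$ and $i\in J$, and at most $3|\alpha_{ji}|\le6$ otherwise. ∎

**Proof of Lemma 1.4.** Let $D(\Omega)=|\det A_\Omega|/\prod_{i\in\Omega}s_i$. We claim that, at the start of a pass,

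$$D(\Omega')\le(22n^2)^nD(\Omega)\quad\text{for every }\Omega'\text{ of size }n.$$

Except in the first pass, all $|\alpha_{ji}|\le22n$ by Lemmas 1.1 and 1.3. The claim follows because $D(\Omega')/D(\Omega)$ is the absolute value of a minor of the tableau.

For the first pass, scale the directions $d_1,\dots,d_n$ of Step 0 so that $\max_j|a_jd_p|/s_j=1$. The matrix $(a_jd_p/s_j)$ has entries in $[-1,1]$. Its rows in $\Omega$, in order of selection, form a triangular matrix with diagonal entries $\pm1$. Thus $A_\Omega$ is nonsingular and $D(\Omega')/D(\Omega)\le n!$.

An exchange multiplies $D$ by $|\alpha_{ji}|>2$. So Step 1 makes $O(n\log n)$ exchanges and computes $O(n^2\log n)$ columns. Step 2 makes at most $T=O(n^4\log n)$ trials. ∎

**Proof of Lemma 2.5.** Let $L=KQ$, so that $\Gamma=L^5$ and $L\ge3nQ$.

*Critical values.* Define the seminorms

$$\|\xi\|_I=\max_{j\in I_0}\frac{g_+|a_j\xi|}{w_j(g_+)},\qquad\|\xi\|_J=\max_{j\in J_0}\frac{|a_j\xi|}{w_j(g_+)}.$$

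By John's theorem, applied modulo the kernel, every seminorm on $\mathbb R^n$ lies between $E$ and $\sqrt n\,E$ for some positive semidefinite quadratic form $E^2$. The two forms obtained here have a positive definite sum, because $A$ has rank $n$. In suitable linear coordinates they are therefore both diagonal:

$$E_I^2=\sum_p\beta_p^2\xi_p^2,\qquad E_J^2=\sum_p\sigma_p^2\xi_p^2,\qquad\beta_p,\sigma_p\ge0,\quad\beta_p+\sigma_p>0.$$

The critical values are the $n$ ratios $\beta_p/\sigma_p$.

*The partition is identified.* Let $\omega_j=(g/g_+)w_j(g_+)$ on $I_0$ and $\omega_j=w_j(g_+)$ on $J_0$. By (5), Lemma 2.1, and the monotonicity of $w_j(g)$ and $w_j(g)/g$,

$$\omega_j/Q\le s_j\le K\omega_j\quad(j\in I_0),\qquad\omega_j/L\le s_j\le\omega_j\quad(j\in J_0).\tag{7}$$

The same bounds hold at $x'$ with $g'$ in place of $g$. Hence $s_j/s_j(x')$ is at most $Lg/g'$ on $I_0$ and at least $1/L$ on $J_0$. Since $g'/g\ge\Gamma>L^2$, Step 4 finds $I=I_0$ and $J=J_0$.

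*The tableau is nearly block diagonal.* Put $\theta=\underline g/g\le1/\Gamma$, $B=\Omega\cap I$ and $B'=\Omega\cap J$. Let $|\xi|_I=\max_{j\in I}|a_j\xi|/s_j$, and define $|\xi|_J$ likewise. By (7),

$$\frac{\|\xi\|_I}{Kg}\le|\xi|_I\le\frac{Q\|\xi\|_I}g,\qquad\|\xi\|_J\le|\xi|_J\le L\|\xi\|_J.$$

Each critical value is at most $\theta g$ or greater than $g'\ge\Gamma g$. Let $W$ and $V$ be the spans of the coordinate directions of the first and second kind. Then $\mathbb R^n=W\oplus V$, with $E_I\le\theta gE_J$ on $W$ and $E_J\le E_I/(\Gamma g)$ on $V$. Consequently

$$|\xi|_I\le L^2\theta\,|\xi|_J\quad(\xi\in W),\qquad|\xi|_J\le(L^2/\Gamma)\,|\xi|_I\quad(\xi\in V).\tag{8}$$

For $\xi\in W$ let $z=(a_i\xi/s_i)_{i\in\Omega}$, so that $a_j\xi/s_j=\alpha_jz$. From $|\alpha_{ji}|\le2$ and (8),

$$|\xi|_J\le2\|z_{B'}\|_1+2n|\xi|_I\le2\|z_{B'}\|_1+\tfrac12|\xi|_J.$$

Thus $|\xi|_J\le4\|z_{B'}\|_1$. Together with (8), this shows that $\xi\mapsto z_{B'}$ is injective on $W$. In the same way, $\xi\mapsto z_B$ is injective on $V$. Since $\dim W+\dim V=|B'|+|B|$, both maps are bijections.

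Given $i\in B'$, choose $\xi\in W$ for which $z_{B'}$ is the $i$th coordinate vector. Then $|\xi|_I\le4L^2\theta$. For $j\in I$,

$$|\alpha_{ji}|=\Big|\frac{a_j\xi}{s_j}-\sum_{i'\in B}\alpha_{ji'}z_{i'}\Big|\le4(1+2n)L^2\theta.$$

This and the symmetric argument on $V$ give

$$|\alpha_{ji}|\le L^3\theta\quad(j\in I,\ i\in B'),\qquad|\alpha_{ji}|\le L^3/\Gamma=L^{-2}\quad(j\in J,\ i\in B).\tag{9}$$

*Primal estimates.* For $j\in J$, (2) and (9) give

$$|s_j(\hat x)/s_j-1|=\Big|\sum_{i\in B}\alpha_{ji}\Big|\le nL^{-2}\le\tfrac12.$$

Let $v_j=s_j(x^*)/s_j$. Lemma 2.1 gives $0\le v_j\le Q$. For $j\in I$, (5) and (7) give $v_j\le w_j(g_-)/s_j\le L\theta$. By (2),

$$\frac{s_j(\hat x)}{s_j}=v_j-\sum_{i\in B}\alpha_{ji}v_i+\sum_{i\in B'}\alpha_{ji}(1-v_i).$$

For $j\in I$, it follows that

$$|s_j(\hat x)|/s_j\le(1+2n)L\theta+nQL^3\theta\le L^4\theta.$$

*Dual estimates.* Let $y_j=\lambda_js_j/g$, and define $\hat y$ and $y^*$ from $\hat\lambda$ and $\lambda^*$ in the same way. Then $\sum_jy_j=1$, $\sum_jy_j^*=\gamma(x)/g\le1$, and $y_i\ge1/(4M^2)$ on $\Omega$. All three multiplier vectors satisfy $c+A^T\lambda=0$, so

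$$\sum_jy_j\alpha_{ji}=\sum_j\hat y_j\alpha_{ji}=\sum_jy_j^*\alpha_{ji}\qquad(i\in\Omega).\tag{10}$$

For $i\in B$, (9) and (10) yield

$$|\hat y_i-y_i|=\Big|\sum_{j\in J\setminus\Omega}y_j\alpha_{ji}\Big|\le L^{-2}\le y_i/2.$$

Since $\hat\lambda_j=\lambda_j$ on $I\setminus\Omega$, the last condition in (3) holds.

By (1), $\lambda_j^*w_j(g_-)\le g_-$. For $j\in J$ we have $s_j\le w_j(g_+)\le Kw_j(g_-)$, so $y_j^*\le K\theta$. Recall that $y^*$ has at most $n$ nonzero entries. For $i\in B'$, (9) and (10) now give

$$|\hat y_i|=\Big|\sum_jy_j^*\alpha_{ji}-\sum_{j\in I\setminus\Omega}y_j\alpha_{ji}\Big|\le2nK\theta+2L^3\theta\le3L^3\theta.$$

Thus $|\hat\lambda_i|/\lambda_i\le12M^2L^3\theta\le L^4\theta$.

Altogether $t\le2L^4\theta\le2/L\le1/(5M)$, and the step is accepted. By Lemma 1.3, $g^+\le\frac92L^4\theta g\le\Gamma\underline g$. ∎

**Proof of Proposition 2.7.** We use the following observation. An interval is $K$-polarized if, on it, $\psi_j\le w_j\le K\psi_j$ for each $j$, where $\psi_j$ is a constant or a multiple of $g$.

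(i) The values of $\gamma$ at the vertices of $S$ divide $[0,\infty)$ into at most $\binom mn$ intervals. For $g$ inside one of them, the vertices of $\{y\in S:\gamma(y)\le g\}$ are a fixed set of vertices of $S$, together with the points where a fixed set of edges meets $\{\gamma=g\}$. So $w_j$ is a maximum of affine functions there. Being also concave, it is affine.

Write $w_j=\sigma_j+\beta_jg$ on this interval. The monotonicity properties of $w_j$ give $\sigma_j,\beta_j\ge0$. Cut the interval at the at most $m$ points $\sigma_j/\beta_j$, and apply the observation to $\psi_j=\max\{\sigma_j,\beta_jg\}$.

(ii) Let $\Delta=(nH)^n$. By Cramer's rule, the coordinates of each vertex have a common denominator at most $\Delta$, and each edge has an integer direction with entries at most $\Delta$ in absolute value. The first interval in (i) therefore contains $[0,\Delta^{-2}]$.

On it, $\sigma_j=w_j(0)$ is zero or at least $1/\Delta$. Also, $\beta_j$ is zero or equals $-a_j\xi/\langle c,\xi\rangle$ for such an edge direction $\xi$, so $\beta_j\le nH\Delta\le\Delta^2$. Hence no cut falls in $(0,\Delta^{-3})$.

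(iii) Fix $j$, and consider the circuit directions $\xi$ with $a_j\xi=-1$ that are feasible at $x^*$. Let $t_\xi\in(0,\infty]$ be the largest feasible step along $\xi$, and put

$$\varphi(g)=\max_\xi\min\{t_\xi,\ g/\langle c,\xi\rangle\}.$$

When $\langle c,\xi\rangle=0$ the minimum means $t_\xi$, which is finite by A2.

By the conformal decomposition theorem [19], any $y-x^*$ is a sum of at most $n$ circuit directions $\xi^p$ such that each nonzero entry of $A\xi^p$ has the sign of the corresponding entry of $A(y-x^*)$. If $y\in S$ and $\gamma(y)\le g$, then each $x^*+\xi^p$ is feasible, and hence $0\le\langle c,\xi^p\rangle\le g$. Therefore

$$\max\{s_j(x^*),\varphi\}\le w_j\le s_j(x^*)+n\varphi.$$

For each $\xi$ above, $\langle c,\xi\rangle=\sum_i\lambda_i^*(-a_i\xi)$ has nonnegative terms, at most $n$ of them nonzero. It is thus zero or lies in $[\lambda_i^*/\kappa,\,n\kappa\lambda_i^*]$ for some $i$ in the support of $\lambda^*$.

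Round each finite slope $1/\langle c,\xi\rangle$ down to a power of two. Only $O(n\log(n\kappa))$ slopes remain, and for each we keep only the largest $t_\xi$. Let $\psi_j$ be the maximum of $s_j(x^*)$ and the rounded $\varphi$. Then $\psi_j\le w_j\le(2n+1)\psi_j$.

The function $\psi_j$ is continuous and nondecreasing, and $\psi_j/g$ is nonincreasing. So the set of $g>0$ where $\psi_j$ equals a given constant, or a given multiple of $g$, is an interval. Thus $\psi_j$ has $O(n\log(n\kappa))$ pieces. A common refinement over $j$ proves the bound with $\kappa$. Scaling the constraints leaves $N_K$ unchanged, so $\kappa$ may be replaced by $\kappa^*$.

(iv) At a point of the curve with gap $g$, (1) gives $s_j\le w_j(g)$ and $\lambda_jw_j(g)\le2g$. If $g>0$, it follows that $w_j(g)\le(2m/\zeta)s_j$. The initial gap is at least $\gamma_0$, so $R\le2m/\zeta$.

The gap is affine along each segment, and its ranges on the segments where it is not constant cover $[0,\gamma_0]$. Take such a segment, with ends $(s^\pm,\lambda^\pm)$ and gaps $g_-<g_+$. Let $\tau=\zeta/(4m)$.

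Suppose that both $s_j^-<\tau s_j^+$ and $\lambda_j^-<\tau\lambda_j^+$. At the point with weight $\tau$ on the upper end,

$$\lambda_js_j<4\tau^2g_+=\zeta\tau g_+/m,$$

although the gap there is at least $\tau g_+$. This contradicts the hypothesis.

If $s_j^-\ge\tau s_j^+$, then for $g\in[g_-,g_+]$,

$$w_j(g)\ge s_j^-\ge\frac{\zeta^2}{8m^2}w_j(g_+).$$

Otherwise $\lambda_j\ge\tau\lambda_j^+$ on the whole segment, and

$$w_j(g)\le\frac{2g}{\tau\lambda_j^+}\le\frac{2mg\,s_j^+}{\tau\zeta g_+}\le\frac{8m^2}{\zeta^2}\,\frac g{g_+}\,w_j(g_+).$$

Thus $[g_-,g_+]$ is $K$-polarized. ∎

## References

[1] A. L. Tits, An interior point method for linear programming, with an active set flavor, ISR Technical Report 99-47, University of Maryland, 1999.

[2] A. L. Tits, P.-A. Absil and W. P. Woessner, Constraint reduction for linear programs with many inequality constraints, *SIAM J. Optim.* 17 (2006).

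[3] L. B. Winternitz, S. O. Nicholls, A. L. Tits and D. P. O'Leary, A constraint-reduced variant of Mehrotra's predictor-corrector algorithm, *Comput. Optim. Appl.* 51 (2012).

[4] M. P. Laiu and A. L. Tits, A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme, *Comput. Optim. Appl.* 72 (2019).

[5] S. Park and D. P. O'Leary, A polynomial time constraint-reduced algorithm for semidefinite optimization problems, *J. Optim. Theory Appl.* 166 (2015).

[6] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.* 73 (1996).

[7] D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820.

[8] Y. Ye, On the finite convergence of interior-point algorithms for linear programming, *Math. Program.* 57 (1992).

[9] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996).

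[10] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[11] Y. T. Lee and A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033.

[12] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* 74 (2008).

[13] L. Schork and J. Gondzio, Implementation of an interior point method with basis preconditioning, *Math. Program. Comput.* 12 (2020).

[14] S. Arora, E. Hazan and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, *Theory Comput.* 8 (2012).

[15] G. B. Dantzig and Y. Ye, A build-up interior method for linear programming: affine scaling form, Technical Report, Stanford University, 1990.

[16] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Program.* 114 (2008).

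[17] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, *Proc. STOC*, 2024.

[18] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004).

[19] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.
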